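\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\bP}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\dd}{\,\mathrm d}

\title{Quantitative uniqueness for stochastic heat equations from thick sets,\\ with cost of optimal order in dimension at least two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove an interpolation inequality at one time for the stochastic heat equation on $\R^N$ with bounded adapted coefficients. It holds for every thick observation set and every H\"older exponent $\theta\in(0,1)$, and it needs no derivative of the noise coefficient. The constant is explicit in $\theta$, the time, the thickness parameters, and upper bounds $\alpha,\beta$ for the potential and the noise coefficient, where $\alpha$ is taken to be at least the inverse square of the thickness scale. Apart from the growth of the energy, the noise enters its logarithm through $\beta^{4/3}/\ln^{1/3}(e+\beta^2/\alpha)$. For $N\ge2$, observation on a lattice of balls, and $\theta$ bounded away from $1$, examples with real scalar coefficients show that this logarithm has the optimal order in all parameters simultaneously. An observability inequality follows.
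\end{abstract}

\section{Introduction}

A unique continuation theorem says that a solution is determined by its restriction to a part of the domain. Inverse problems and control theory require an estimate as well, and its exponent and constant decide how accurate a reconstruction, or how expensive a control, will be. For the equation $\mathrm d\varphi-\Delta\varphi\dd t=a\varphi\dd t+b\varphi\dd W$ observed on a set $\omega$ at a single time, the estimate in question is
\begin{equation}\label{main}
\E\int_{\R^N}|\varphi(T)|^2\dd x\le K\Big(\E\int_{\R^N}|\varphi(0)|^2\dd x\Big)^{\theta}\Big(\E\int_\omega|\varphi(T)|^2\dd x\Big)^{1-\theta}.
\end{equation}
The smaller $\theta$ is, the closer \eqref{main} comes to Lipschitz stability.

For stochastic parabolic equations in bounded domains, unique continuation was proved in \cite{Z}. In \cite{LY}, L\"u and Yin obtained an inequality of the form \eqref{main} in bounded convex domains. Observability over a time interval was derived from Carleman estimates in \cite{TZ,Liu}. More recently, \cite{LW,LiuWu} established one-time inequalities from measurable sets for backward equations on the torus with spatially analytic coefficients.

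On the whole space, the free heat equation is observable exactly from thick sets \cite{EV,WWZZ}, and these are also the sets for which it satisfies \eqref{main} \cite{WWZZ}. In \cite{DWZ}, bounded deterministic potentials were treated for sets containing equidistributed balls. In \cite{WZ}, Wang and Zhang proved observability from measurable sets in bounded domains, and from thick sets in $\R^N$, for such potentials. Their one-time estimate \cite[Theorem 2.1]{WZ} loses a factor $\exp(CL^{3/2})$, where $L$ is essentially the logarithm of the ratio of initial to final energy. A H\"older estimate corresponds to $\exp(CL)$.

The work closest to ours is \cite{LYZZ}. There, Liu, Yang, Zeng and Zhang proved \eqref{main} for sets containing equidistributed balls, for Lipschitz $b$, and for one exponent $\theta$ fixed by the geometry, with
\begin{equation}\label{old}
\ln K\le C\big(1+T^{-1}+T+T(\|a\|_{L^\infty}+\|b\|_{W^{1,\infty}}^2)+\|a\|_{L^\infty}^{2/3}+\|b\|_{W^{1,\infty}}^2\big).
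\end{equation}
The power $2/3$ is known to be optimal in related deterministic problems with complex potentials \cite{M,DZZ}. We know of no corresponding result for the noise.

This paper has two main results. Theorem \ref{upper} proves \eqref{main} for merely bounded $b$, all thick sets and all $\theta\in(0,1)$; in the language above, the loss is $\exp(C\sqrt L)$. It replaces the last term of \eqref{old} by $\|b\|_{L^\infty}^{4/3}$, divided by the cube root of a logarithm. Theorem \ref{lower} gives a matching lower bound for $\ln K$, logarithm included, when $N\ge2$, $\omega$ is a lattice of balls and $\theta$ stays away from $1$.

The upper bound rests on an approximate logarithmic convexity inequality in the tradition of \cite{AN}. We estimate high frequencies forward in time by the It\^o isometry, and low frequencies backward in time by a conditional expectation, which removes the noise. We apply the inequality with Gaussian weights, as in \cite{P,EFV}, and reach measurable sets by the induction on the doubling index of Logunov and Malinnikova \cite{LM}. A different reduction of a Gaussian frequency on subcubes appears in \cite{WZ}. The selection of good cubes follows \cite{Ko}.

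The lower bound uses Meshkov's idea \cite{M} of passing from one eigenfunction to the next; see \cite{KLP,KX} for recent deterministic parabolic constructions. The new mechanism is that the noise rotates the phase of a real wave, so that the It\^o correction increases its amplitude along each path. Once the new wave is much larger than the old one, a weak potential can remove the old one.

Section 2 states the results and Section 3 contains the preliminary lemmas. Sections 4, 5 and 6 prove the upper bound, the lower bound and the observability inequality. Section 7 discusses the scope of the results, and two standard arguments are left to the Appendix.

\section{Problem formulation and main results}

Let $(\Omega,\mathcal F,\{\mathcal F_t\}_{t\ge0},\bP)$ satisfy the usual conditions and let $W$ be a one-dimensional $\{\mathcal F_t\}$-Brownian motion. Consider
\begin{equation}\label{eq}
\mathrm d\varphi-\Delta\varphi\dd t=a\varphi\dd t+b\varphi\dd W(t)\ \text{ in }\R^N\times(0,T),\qquad \varphi(0)=\varphi_0\in L^2_{\mathcal F_0}(\Omega;L^2(\R^N)).
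\end{equation}
The coefficients are real, progressively measurable (jointly with $x$), and satisfy
\begin{equation}\label{ab}
|a|\le\alpha,\qquad |b|\le\beta
\end{equation}
for constants $\alpha>0$ and $\beta\ge0$. Equation \eqref{eq} has a unique adapted solution in $L^2(\Omega;C([0,T];L^2))\cap L^2(\Omega\times(0,T);H^1)$, which is also its mild solution \cite[Chapter 3]{LZ}.

We write $B_r(x)$ for the ball of radius $r$ and $Q_R(x)=x+[-R,R]^N$. For $0<\gamma\le1$ and $R>0$, a measurable set $\omega$ is \emph{$(\gamma,R)$-thick} if $\R^N$ is a union of cubes $Q_i=Q_R(x_i)$ with disjoint interiors such that $|\omega\cap Q_i|\ge\gamma|Q_i|$ for all $i$. Put
\[
S=\alpha+\beta^2,\qquad \ell=\ln\frac{eS}{\alpha},\qquad M=\frac{S}{\sqrt\ell},\qquad q=\ln\frac e\gamma,\qquad \rho=qR,
\]
\begin{equation}\label{Xi}
\Xi=\frac{\rho^2}{\theta T}+\theta TS+\Big(\frac{\rho^4M^2}{\theta}\Big)^{1/3}.
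\end{equation}
Since $\max\{\alpha,\beta^2/\sqrt\ell\}\le M\le\alpha+\beta^2/\sqrt\ell$, we have
\[
M^{2/3}\asymp\alpha^{2/3}+\frac{\beta^{4/3}}{\ln^{1/3}(e+\beta^2/\alpha)}.
\]
Let $K=K(\omega,T,\theta,\alpha,\beta)$ be the least constant for which \eqref{main} holds for all $\varphi_0$ and all $a,b$ satisfying \eqref{ab}.

\begin{theorem}\label{upper}
Let $N\ge1$, let $\omega$ be $(\gamma,R)$-thick, and let $\alpha\ge R^{-2}$, $\beta\ge0$ and $T>0$. Then for every $\theta\in(0,1)$,
\[
\ln K\le C\,\Xi,
\]
where $C$ depends only on $N$.
\end{theorem}

\begin{theorem}\label{lower}
Let $N\ge2$, $0<r<R$, $\omega=\bigcup_{i\in\mathbb Z^N}B_r(2Ri)$ and $\gamma=|B_r|/|Q_R|$. Let $\theta_0\in(0,1)$. Then for all $\alpha>0$, $\beta\ge0$, $T>0$ and $\theta\in(0,\theta_0]$,
\[
\ln K\ge c\,\Xi,
\]
where $c>0$ depends only on $N$ and $\theta_0$.
\end{theorem}

\begin{corollary}\label{obs}
Under the assumptions of Theorem \ref{upper}, let $E\subset(0,T)$ have positive measure. There is $d=d(E)>0$ such that all solutions of \eqref{eq}--\eqref{ab} satisfy
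\[
\E\int_{\R^N}|\varphi(T)|^2\dd x\le\frac1d\exp\Big[C(N)\Big(\frac{\rho^2}{d}+TS+(\rho^4M^2)^{1/3}\Big)\Big]\,\E\int_E\int_\omega|\varphi|^2\dd x\dd t .
\]
For $E=(0,T)$ one can take $d=(1-\sqrt{2/3})\,T$.
\end{corollary}

\begin{remark}
The condition $\alpha\ge R^{-2}$ excludes no bounded potential, since one may take $\alpha=\|a\|_{L^\infty}+R^{-2}$. The sets of \cite{LYZZ} are thick with $\gamma=|B_r|/|Q_R|$. To recover \eqref{old} with a constant independent of $r$, raise our inequality for $\theta=1/2$ to the power $q^{-2}$ and multiply it by the energy inequality \eqref{energy} raised to the power $1-q^{-2}$. Thickness cannot be dropped, even for $a=b=0$ \cite{WWZZ}.
\end{remark}

\begin{remark}
In the setting of Theorem \ref{lower}, fix $r$ and $\theta$, take $R=\alpha=1$ and $T=1/\beta$, and let $\beta\to\infty$. The first two terms of \eqref{Xi} are $O(\beta)$, whereas $\ln K\asymp\beta^{4/3}(\ln\beta)^{-1/3}$. So the noise has a cost of its own, which the growth of the energy does not account for.
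\end{remark}

\section{Preliminary lemmas}

In Sections 3 and 4, $C$ and $c$ denote positive constants depending only on $N$. The first lemma is the source of the quantity $M$.

\begin{lemma}\label{convex}
Let $\mathcal A\ge0$ be self-adjoint in a separable Hilbert space $H$, and let $\|\cdot\|$ be the norm of $L^2(\Omega;H)$. Let $u$ be an adapted mild solution of $\mathrm du+\mathcal Au\dd t=f\dd t+g\dd W$ on $[t_0,t_1]$, with $\|u(\cdot)\|$ continuous and positive. Suppose that, for some $S>0$ and $l\ge1$,
\[
\|f(t)\|\le e^{1-l}S\|u(t)\|,\qquad\|g(t)\|^2\le S\|u(t)\|^2 .
\]
Then $F=\ln\|u\|^2$ satisfies, for $t=(1-p)t_0+pt_1$ with $0\le p\le1$,
\begin{equation}\label{three}
F(t)\le(1-p)F(t_0)+pF(t_1)+4l+2^{10}\frac{S^2}{l}(t-t_0)(t_1-t).
\end{equation}
\end{lemma}

\begin{proof}
Put $k=512S^2/l$, $d=32S$, $\phi(t)=k(t-t_0)(t-t_1)+\nu t$ and $Y=e^{\phi}\|u\|$, where $\nu$ is chosen so that $Y(t_0)=Y(t_1)$. Let $Y$ attain its maximum $Y_*$ at $t_*$, and set $\mu=\phi'(t_*)+d$. Whenever $t_*+s\in[t_0,t_1]$,
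\begin{equation}\label{shift}
e^{\phi(t_*)}e^{\mu s}\|u(t_*+s)\|=e^{ds-ks^2}Y(t_*+s).
\end{equation}
Let $\Pi$ be the spectral projection of $\mathcal A$ on $(-\infty,\mu]$. For $s\ge0$, the operators $e^{-s\mathcal A}(1-\Pi)$ and $e^{s\mathcal A}\Pi$ have norms at most $e^{-\mu s}$ and $e^{\mu s}$, respectively.

Duhamel's formula on $[t_0,t_*]$, the It\^o isometry and \eqref{shift} give
\[
e^{\phi(t_*)}\|(1-\Pi)u(t_*)\|\le Y(t_0)+\Big(\frac Sd+\sqrt{\frac S{2d}}\Big)Y_*\le Y(t_0)+\tfrac14Y_* .
\]
Next apply $e^{(t_1-t_*)\mathcal A}\Pi$ to Duhamel's formula on $[t_*,t_1]$ and condition on $\mathcal F_{t_*}$. The stochastic integral drops out:
\[
\Pi u(t_*)=\E\Big[e^{(t_1-t_*)\mathcal A}\Pi u(t_1)-\int_0^{t_1-t_*}e^{s\mathcal A}\Pi f(t_*+s)\dd s\,\Big|\,\mathcal F_{t_*}\Big].
\]
Since $d^2/(4k)=l/2$, \eqref{shift} yields
\[
e^{\phi(t_*)}\|\Pi u(t_*)\|\le e^{l/2}Y(t_1)+e^{1-l}S\sqrt{\pi/k}\;e^{l/2}\,Y_*\le e^{l/2}Y(t_1)+\tfrac14Y_*,
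\]
where we used $le^{-l}\le e^{-1}$. Adding the two bounds gives $Y(t)\le Y_*\le4e^{l/2}Y(t_0)^{1-p}Y(t_1)^p$. This implies \eqref{three}, because $l+\ln16\le4l$.
\end{proof}

As $\alpha=e^{1-\ell}S$, the bounds on $f$ and $g$ hold for \eqref{eq} with every $l\in[1,\ell]$.

Fix a solution $\varphi$ and write
\[
h(t)=\E\int_{\R^N}|\varphi(t)|^2\dd x,\qquad w(x)=\E|\varphi(x,T)|^2,\qquad w(G)=\int_Gw\dd x.
\]
It\^o's formula gives
\begin{equation}\label{energy}
h(t)\le e^{2S(t-s)}h(s)\qquad(s\le t).
\end{equation}
We assume $h(T)>0$, as otherwise \eqref{main} is trivial. Then $h>0$ on $[0,T]$. For $0<s\le T$ and $0\le\delta\le s$, define the positive quantities
\begin{gather*}
J_\delta(x,s)=\E\int_{\R^N}|\varphi(y,T+\delta-s)|^2e^{-|y-x|^2/(4s)}\dd y,\qquad I(x,s)=\max_{0\le\delta\le s}J_\delta(x,s),\\
V(x,s)=J_s(x,s)=\int_{\R^N}w(y)e^{-|y-x|^2/(4s)}\dd y,\qquad \cE(s)=1+sS+s^2M^2 .
\end{gather*}
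Both $I$ and $V$ are continuous in $x$ and nondecreasing in $s$, and $V\le I$. The next lemma collects weighted energy estimates, proved in the Appendix.

\begin{lemma}\label{basic}
Whenever the quantities involved are defined,
\begin{gather}
I(x,s)\le e^{|x-x'|^2/(4s)}I(x',2s),\qquad w(B_r(x))\le e^{r^2/(4s)}I(x,s),\label{I1}\\
I(x,s)\le e^{8Ss}J_\delta(x,4s)\quad\text{for }0\le\delta\le s,\label{I2}\\
w(x)\le e^{2Ss}s^{-N/2}I(x,s)\quad\text{for a.e. }x.\label{I3}
\end{gather}
\end{lemma}

The third lemma carries a doubling bound to nearby points, to all smaller scales, and to the final time.

\begin{lemma}\label{doubling}
There is $C_1=C_1(N)\ge1$ with the following property. If $32s\le T$, $n\ge\cE(s)$ and $I(x,32s)\le e^nI(x,s)$, then
\[
I(x',2s')\le e^{C_1n}V(x',s')\qquad\text{whenever }|x'-x|^2\le ns\text{ and }0<s'\le s .
\]
\end{lemma}

\begin{proof}
Put $\sigma(t)=16s\,2^{-t}$ and choose the integer $m\ge4$ with $\delta:=\sigma(m)\in(s'/2,s']$. For $0\le t\le m$ set
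\[
u(z,t)=\varphi\big(x'+\sqrt{\sigma}\,z,\ T+\delta-\sigma\big),\qquad\sigma=\sigma(t).
\]
The operator $\mathcal A=(\ln2)(-\Delta+\frac z2\cdot\nabla)$ is nonnegative and self-adjoint in $H=L^2(e^{-|z|^2/4}\mathrm dz)$. By Mehler's formula, our change of variables turns the heat semigroup into $e^{-t\mathcal A}$. Hence $u$ is a mild solution of
\[
\mathrm du+\mathcal Au\dd t=(\sigma\ln2)\,au\dd t+(\sigma\ln2)^{1/2}\,bu\dd\widetilde W,
\]
where $\widetilde W$ is a Brownian motion for the time-changed filtration. Moreover, $F=\ln\|u\|^2=\ln(\sigma^{-N/2}J_\delta(x',\sigma))$.

Apply Lemma \ref{convex} on $[t_0,t_1]\subset[0,m]$, with $\sigma(t_0)S$ in place of $S$ and $l=\min\{\ell,1+sS\}$. Both $l$ and $s^2S^2/l$ are at most $\cE(s)\le n$. In terms of $D(t,t')=(F(t)-F(t'))/(t'-t)$, we obtain for $t_0<t<t_1$
\begin{equation}\label{slope}
D(t,t_1)\le D(t_0,t)+Cn\Big(\frac1{t-t_0}+\frac1{t_1-t}+4^{-t_0}(t_1-t_0)\Big).
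\end{equation}
By \eqref{I1}, the hypothesis and \eqref{I2},
\[
J_\delta(x',16s)\le e^{n}I(x,32s)\le e^{2n}I(x,s)\le e^{3n}I(x',2s)\le e^{Cn}J_\delta(x',8s).
\]
So $D(0,1)\le Cn$, and then $D(1,2)\le Cn$ by \eqref{slope}. For an integer $2\le i<m$, apply \eqref{slope} to the consecutive triples of
\[
0,\ 1,\ 2^{-j}i,\ 2^{1-j}i,\ \dots,\ i,\ i+1,\qquad\text{where }2^{-j}i\in[2,4).
\]
The brackets in \eqref{slope} add up to at most an absolute constant. Hence $D(i,i+1)\le Cn$ uniformly in $i$, and $F(m-4)-F(m)\le Cn$. Using \eqref{I2} once more,
\[
I(x',2s')\le I(x',4\delta)\le e^{Cn}J_\delta(x',16\delta)\le e^{Cn}J_\delta(x',\delta)\le e^{Cn}V(x',s').\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{upper}}

We say that a cube $Q$ of side $d$ \emph{has level $n$} if $s_Q:=d^2/n$ satisfies $2s_Q\le T$ and $\cE(s_Q)\le n$, and
\begin{equation}\label{level}
I(x,2s)\le e^nV(x,s)\qquad\text{for all }x\in Q,\ 0<s\le s_Q .
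\end{equation}
In that case $n\ge1$, and every subcube of $Q$ has level $n$ too. Write $w_Q=w(Q)/|Q|$.

\begin{lemma}\label{mass}
Let $Q$ have side $d$ and level $n$. Then
\begin{equation}\label{ball}
I(x,2s)\le2e^nw\big(B_{4\sqrt{ns}}(x)\big)\qquad(x\in Q,\ 0<s\le s_Q).
\end{equation}
Every subcube $Q'$ of side $2^{-j}d$ satisfies $w_{Q'}\ge e^{-C(j+1)n}w_Q$. Also, $w\le e^{Cn}w_Q$ a.e.\ in $Q$.
\end{lemma}

\begin{proof}
The exterior of the ball in \eqref{ball} contributes at most $e^{-2n}V(x,2s)\le e^{-n}V(x,s)$ to $V(x,s)$. Together with \eqref{level}, this proves \eqref{ball}.

Let $x$ be the centre of $Q'$. Iterating \eqref{level} and then using \eqref{ball} with $s=4^{-j}s_Q/64$, we get $I(x,2s_Q)\le2e^{(2j+7)n}w(Q')$. On the other hand, $w(Q)\le e^{Nn/4}I(x,s_Q)$ by \eqref{I1}. This gives the second claim. Taking $Q'=Q$ and using \eqref{I3} and \eqref{I1}, we find $w(y)\le e^{Cn}d^{-N}I(x,2s_Q)\le e^{Cn}w_Q$ for a.e.\ $y\in Q$.
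\end{proof}

\begin{lemma}\label{drop}
There are integers $k$ and $j_0$, depending only on $N$, such that every cube of side $d$ and level $n\ge k$ has a dyadic subcube of side $2^{-j_0}d$ and level $n/2$.
\end{lemma}

\begin{proof}
Let $x_0$ be the centre. Put $s_0=\eta d^2/n$, with $\eta\in(0,1]$ to be chosen, and $I_0=I(x_0,2s_0)$. For $s\le s_0$, \eqref{I1} gives
\begin{equation}\label{pen}
I(x,s)e^{-|x-x_0|^2/s_0}\le e^{-|x-x_0|^2/(2s_0)}I_0 .
\end{equation}
So the left side has a maximum $\mathcal M(s)\le I_0$ over $x\in\R^N$. The ball $B_{4\sqrt{ns_0}}(x_0)$ is covered by at most $C(ns_0/s)^{N/2}$ balls of radius $\sqrt s$ centred in it. Hence \eqref{ball} and \eqref{I1} give $\mathcal M(s)\ge e^{-Cn}(s/s_0)^{N/2}I_0$. With $s_j=32^{-j}s_0$ and $n\ge k$, it follows that
\[
e^{-C_2n}I_0\le\mathcal M(s_j)\le I_0\qquad(0\le j\le2k),
\]
where $C_2\ge2$ depends on neither $k$ nor $\eta$. Now fix $\eta=1/(32C_2)$ and $k\ge2C_1C_2$, and put $n'=C_2n/k$.

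For some $j\in(k,2k]$ we have $\mathcal M(s_{j-1})\le e^{n'}\mathcal M(s_j)$. Let $x$ be a point at which $\mathcal M(s_j)$ is attained. Then $I(x,32s_j)\le e^{n'}I(x,s_j)$, and \eqref{pen} gives $|x-x_0|^2\le2C_2ns_0=d^2/16$, so $x$ lies in the cube. Also $\cE(s_j)\le1+32^{-k}n\le n'$. By Lemma \ref{doubling},
\[
I(x',2s')\le e^{n/2}V(x',s')\qquad\text{for }|x'-x|^2\le n's_j,\ s'\le s_j .
\]
Since $n'\le n/2$ and $n's_j\ge cd^2$, a dyadic subcube of side $2^{-j_0}d$ containing $x$ has level $n/2$ once $j_0=j_0(N)$ is large.
\end{proof}

\begin{lemma}\label{remez}
If $Q$ has level $n$ and $G\subset Q$ is measurable with $|G|\ge\gamma|Q|$, then $w(Q)\le e^{Cqn}w(G)$.
\end{lemma}

\begin{proof}
Let $v=w+\epsilon$ with $\epsilon>0$. The last two claims of Lemma \ref{mass} remain true for $v$. For $p>0$, let $Z_m$ be the supremum of $|Q'|^{-1}\int_{Q'}(v_{Q'}/v)^p$ over the cubes $Q'$ of level $m$, or zero if there are none. It is finite, because $w$ is bounded by \eqref{I3}.

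Let $Q'$ have level $m<k$. For a constant $C'\ge1$ depending only on $N$, we have $v\le C'v_{Q'}$ a.e.\ in $Q'$, and averages drop by at most the factor $C'$ from a dyadic subcube to its children. Consider the maximal dyadic subcubes on which the average of $v$ is below $v_{Q'}/2$. Their averages are at least $v_{Q'}/(2C')$, and $v\ge v_{Q'}/2$ a.e.\ outside them. The fraction $f$ of $Q'$ that they fill satisfies $1\le\frac12+C'(1-f)$. Therefore
\[
Z_m\le2^p+\Big(1-\frac1{2C'}\Big)(2C')^pZ_m,
\]
and so $Z_m\le C$ if $p\le c$.

For $m\ge k$, divide a cube of level $m$ into $2^{Nj_0}$ equal cubes. Lemmas \ref{mass} and \ref{drop} give
\[
Z_m\le e^{Cmp}\big[(1-2^{-Nj_0})Z_m+2^{-Nj_0}Z_{m/2}\big].
\]
If $mp\le c$, this implies $Z_m\le e^{Cmp}Z_{m/2}$ with a larger $C$. Take $p=c/n$ and iterate over $m=n,n/2,\dots$ to get $Z_n\le C$. By Jensen's inequality,
\[
\frac1{|G|}\int_Gv\ge\Big(\frac1{|G|}\int_Gv^{-p}\Big)^{-1/p}\ge\Big(\frac\gamma C\Big)^{1/p}v_Q .
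\]
It remains to let $\epsilon\to0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{upper}}]
\textbf{Step 1.} We bound the energy near the final time. Put
\[
L=1+2ST+\ln\frac{h(0)}{h(T)},\qquad\Lambda=\frac LT+M\sqrt L,\qquad T'=\min\Big\{T,\frac{\sqrt L}M\Big\}.
\]
By \eqref{energy}, $L\ge1$ and $h\le e^Lh(T)$ on $[0,T]$. Lemma \ref{convex}, applied on $[T-T',T]$ with $\mathcal A=-\Delta$ and $l=\ell$, gives
\begin{equation}\label{near}
\ln\frac{h(T-s)}{h(T)}\le4\ell+s\Big(\frac L{T'}+2^{10}M^2T'\Big)\le4\ell+Cs\Lambda
\end{equation}
for $0\le s\le T'$. For $T'\le s\le T$ the same bound holds, since the left side is at most $L$.

\textbf{Step 2.} We select the cubes. Let
\[
n=\frac{128R^2}T+R\sqrt S+R\sqrt\Lambda+(R^4M^2)^{1/3},\qquad\tau=\frac{R^2}n .
\]
Since $\alpha\ge R^{-2}$, we have $n\ge1$ and $\ell\le1+\ln(R^2S)\le2n$. Moreover $128\tau\le T$, $\cE(\tau)\le3n$ and $\tau\Lambda\le n$. The centres $x_i$ are $2R$-separated and $\tau\le R^2$, so $\sum_ie^{-|y-x_i|^2/(512\tau)}\le C$. By \eqref{I2} and \eqref{near},
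\[
\sum_iI(x_i,32\tau)\le e^{Cn}\sum_iJ_0(x_i,128\tau)\le e^{Cn}h(T-128\tau)\le e^{C_3n}h(T).
\]
Call $Q_i$ good if $I(x_i,32\tau)\le2e^{C_3n}w(Q_i)$. The other cubes carry at most half of $h(T)$.

For a good cube, \eqref{I1} gives $I(x_i,32\tau)\le e^{C_4n}I(x_i,\tau)$, where we take $C_4\ge\max\{N,4\}$. By Lemma \ref{doubling}, $Q_i$ has level $C_1C_4n$. Applying Lemma \ref{remez} to $\omega\cap Q_i$ and summing over the good cubes, we obtain $w(\omega)>0$ and
\begin{equation}\label{root}
0\le\ln\frac{h(T)}{w(\omega)}\le Cqn\le C\Big(\frac{\rho^2}T+\rho\sqrt S+(\rho^4M^2)^{1/3}+\rho\sqrt{L/T}+\rho M^{1/2}L^{1/4}\Big).
\end{equation}

\textbf{Step 3.} Since $2\rho\sqrt S\le\rho^2/(\theta T)+\theta TS$, the first three terms on the right contribute at most $C\Xi$. By Young's inequality, the last two contribute at most $\theta L+C\Xi$. As $\Xi\ge1$, we conclude that
\[
(1-\theta)\ln\frac{h(T)}{w(\omega)}\le\theta L+C\Xi\le\theta\ln\frac{h(0)}{h(T)}+C\Xi .
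\]
This is \eqref{main} with the constant $e^{C\Xi}$.
\end{proof}

\section{Proof of Theorem \ref{lower}}

Call a real, continuous, adapted field $u(x,t)$ \emph{admissible} if $\sup_{x,t}\E|u|^2<\infty$ and, in the sense of distributions in $x$,
\[
\mathrm du-\Delta u\dd t=f\dd t+g\dd W,\qquad|f|\le\alpha|u|,\quad|g|\le\beta|u|,
\]
with $f,g$ progressively measurable. Our examples depend on $x_1,x_2$ only. The following lemma shows that their lack of decay does no harm.

\begin{lemma}\label{cut}
Let $u$ be admissible on $[0,T]$ with $|u(\cdot,0)|\le1$. Suppose that on each cube $Q_R(2Ri)$ the mean of $\E|u(\cdot,T)|^2$ is at least $m_1$, and the mean of $\mathbf 1_\omega\E|u(\cdot,T)|^2$ is at most $m_2$. Then $K\ge m_1m_2^{\theta-1}$.
\end{lemma}

\begin{proof}
Set $a=f/u$ and $b=g/u$ where $u\ne0$, and $a=b=0$ elsewhere. Let $0\ne\chi\in C_0^\infty(\R^N)$ and $\chi_j=\chi(\cdot/j)$. Then $\chi_ju$ solves \eqref{eq} with the extra drift $u\Delta\chi_j-2\operatorname{div}(u\nabla\chi_j)$, whose squared norm in $L^2(\Omega\times(0,T);H^{-1})$ is $O(j^{N-2})$. By the energy estimate, the solution $\varphi_j$ of \eqref{eq} with datum $\chi_ju(0)$ satisfies $\E\|\varphi_j(T)-\chi_ju(T)\|_{L^2}^2=O(j^{N-2})$. Apply \eqref{main} to $\varphi_j$, divide by $j^N\int\chi^2$ and let $j\to\infty$.
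\end{proof}

A \emph{wave} of eigenvalue $\mu$ and amplitude $X>0$ is a function $X\cos(\sqrt\mu\,x_j+\psi)$ with $j\in\{1,2\}$. The potential can add a small solution of the heat equation to a wave, or remove one from it.

\begin{lemma}\label{switch}
There is an absolute constant $c_2\in(0,1)$ with the following property. Let $U_0$ be a wave of eigenvalue $\mu\ge\alpha$ and amplitude $X$, and let $v_0(x_1,x_2)$ be continuous with $|v_0|\le c_2X\alpha/\mu$. Put $U=e^{t\Delta}U_0$ and $v=e^{t\Delta}v_0$. There is an admissible field on $[0,1/\mu]$, with $g=0$ and $|u|\le2X$, that equals $U$ near $t=0$ and $U+v$ near $t=1/\mu$. There is another one that goes from $U+v$ to $U$. Both depend measurably on $U_0$ and $v_0$.
\end{lemma}

The proof, by the flatness method of \cite{MRR}, is in the Appendix. The next lemma is the core of the construction. It raises the eigenvalue by a multiple of $S$ in a time of order $\ell/S$, that is, at a rate of order $M^2$.

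\begin{lemma}\label{step}
There are absolute constants $c_0,c_*,C_*,C_5>0$ such that the following holds. Let $\sigma=c_0^2S/8$, $\mu\ge C_*S$ and $\mu'=\mu+\sigma$. There are a finite stopping time $\zeta$ and an admissible field $u$ on $[0,\zeta]$, both relative to the filtration of $W$, such that $|u|\le2$, $u(0)=\cos(\sqrt\mu\,x_1)$, and $u(\zeta)$ is a wave of eigenvalue $\mu'$ with amplitude in $[e^{-\mu'\zeta},1]$. Moreover,
\begin{equation}\label{mom}
\E e^{\kappa\zeta}\le e^{C_5\kappa\ell/S}\qquad\text{for }0\le\kappa\le c_*\mu^2/S .
\end{equation}
\end{lemma}

\begin{proof}
We construct $\tilde u=e^{\mu't}u$ as a $2\pi$-periodic function of $\xi=\sqrt\mu\,x_1$ and $\eta=\sqrt{\mu'}\,x_2$. It must satisfy
\[
\mathrm d\tilde u=\mathcal L\tilde u\dd t+f\dd t+g\dd W,\qquad\mathcal L=\mu\partial_\xi^2+\mu'\partial_\eta^2+\mu',
\]
with $|f|\le\alpha|\tilde u|$ and $|g|\le\beta|\tilde u|$. Call the mode $e^{\mathrm i(j\xi+k\eta)}$ \emph{high} if $j^2+k^2\ge2$. Since $\mu\le\mu'\le2\mu$, the operator $\mathcal L$ multiplies a high mode by $-\nu_{jk}$ with $\nu_{jk}\ge\mu$.

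Fix an even, smooth, $2\pi$-periodic function $p\ge0$ of mean $1$, supported in $\{\cos\ge\frac12\}$. Its first cosine coefficient $p_1$ is positive. Set
\[
\Gamma_1(\xi,\eta)=p(\xi)p'(\eta)/p_1,\qquad\Gamma_2(\xi,\eta)=-p(\xi)p''(\eta)/p_1 .
\]
Up to high modes, $\Gamma_1=-\sin\eta$ and $\Gamma_2=\cos\eta$. Choose $c_0\le\frac12$ with $c_0|\Gamma_1|,c_0|\Gamma_2|\le\frac14$, and put $\alpha_0=c_0\alpha$ and $\beta_0=c_0\beta$. Then $\alpha_0+\beta_0^2/2\ge4\sigma$. The field will have the form
\[
\tilde u=X(t)\cos\xi+Z(t)\cos(\eta+\psi(t))+v,
\]
where $v$ has only high modes. Initially $X=1$ and $Z=\psi=v=0$.

\textbf{Step 1.} We grow the new wave and remove the old one. Divide time into slots $[i/\mu,(i+1)/\mu)$, and let $\epsilon_0$ be a small absolute constant. In each slot let $\iota(t)=1$ until $\beta_0|W(t)-W(i/\mu)|$ first reaches $\epsilon_0$, and $\iota(t)=0$ afterwards. Take
\[
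f=\alpha_0(X+Z)\Gamma_2(\xi,\eta+\psi),\qquad g=\iota\beta_0Z\,\Gamma_1(\xi,\eta+\psi).
\]
By It\^o's formula, the equation for the low modes holds if we define $X,\psi,Z$ by
\begin{equation}\label{ode}
X'=\sigma X,\qquad\mathrm d\psi=\iota\beta_0\dd W,\qquad Z'=\alpha_0(X+Z)+\tfrac12\iota\beta_0^2Z .
\end{equation}
We continue until the first time $\zeta'$ at which $Z/X=z_*:=1+2\sigma/\alpha_0$. From then on we freeze $Z$ and $\psi$ and take
\[
g=0,\qquad f=-\alpha_0Z\,\Gamma_2(\eta+\psi,\xi),\qquad X'=\sigma X-\alpha_0Z .
\]
Now $X'\le-\alpha_0Z/2$, so $X$ reaches zero at a time $\zeta''\le\zeta'+1/\sigma$. Throughout, $v$ is the solution generated by the high modes of $f$ and $g$.

\textbf{Step 2.} We bound $v$ pathwise. Let $Y(t)=(X+Z)(t\wedge\zeta')$, which is nondecreasing. The part of $v$ generated by $f$ has Fourier coefficients whose moduli sum to at most $C\alpha Y(t)/\mu$. The part generated by $g$ has the coefficients
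\[
\widehat\Gamma_1(j,k)\,e^{-\nu_{jk}t}\int_0^te^{\nu_{jk}s}Z(s)e^{\mathrm ik\psi(s)}\dd\psi(s),\qquad k\ne0 .
\]
Within a slot, $\psi$ stays within $\epsilon_0$ of its value at the start. It\^o's formula for $e^{\mathrm ik\psi}/(\mathrm ik)$ therefore gives, for $s$ in the $i$th slot,
\[
\Big|\int_{i/\mu}^se^{\mathrm ik\psi}\dd\psi\Big|\le\epsilon_0+|k|S/\mu .
\]
The function $e^{\nu_{jk}s}Z(s)$ is continuous and nondecreasing. We integrate by parts in each slot and sum a geometric series, using $\nu_{jk}\ge\mu$. This bounds the coefficient by $6|\widehat\Gamma_1(j,k)|(\epsilon_0+|k|S/\mu)Z(t)$. Since $\Gamma_1$ is smooth,
\begin{equation}\label{v}
\sum_{j,k}|\hat v(j,k,t)|\le C(\epsilon_0+S/\mu)Y(t)\le Y(t)/8\qquad(t\le\zeta''),
\end{equation}
once $\epsilon_0$ is small and $C_*$ is large.

On the supports of $f$ and $g$, both $\cos\xi$ and $\cos(\eta+\psi)$ are at least $\frac12$. There \eqref{v} gives $\tilde u\ge(X+Z)/4$ before $\zeta'$. After $\zeta'$ it gives $\tilde u\ge Z/4$, because then $Y\le2Z$. Hence $|f|\le\alpha|\tilde u|$ and $|g|\le\beta|\tilde u|$.

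\textbf{Step 3.} We remove $v$. After $\zeta''$, let $f=g=0$ for a time $\mu^{-1}\ln(\mu'/(c_2\alpha))$. By \eqref{v} and $\nu_{jk}\ge\mu$, at the end of this period $|v|\le c_2Z\alpha/\mu'$. Lemma \ref{switch} now removes $v$ in a further time $1/\mu'$. Let $\zeta$ be the final time. Since $\ln(\mu'/(c_2\alpha))\le\ell+\ln(C\mu/S)$, we have $\zeta-\zeta'\le C\ell/S$.

By \eqref{ode}, $Y(t)\le e^{St}$ and $Z(\zeta')\ge1$. This gives $|u|\le2$, and shows that the final amplitude $e^{-\mu'\zeta}Z(\zeta')$ lies in $[e^{-\mu'\zeta},1]$.

\textbf{Step 4.} We estimate $\zeta'$. The ratio $z=Z/X$ solves $z'=\alpha_0+(\alpha_0+\iota\beta_0^2/2-\sigma)z$. The bracket is at least $3\sigma$ when $\iota=1$, and always at least $-\sigma$. If $\iota$ vanishes on at most a quarter of $[0,t]$ and $\zeta'>t$, then
\[
z(t)\ge\alpha_0\int_0^te^{3\sigma(t-s)-\sigma t}\dd s\ge\frac{\alpha_0}{3\sigma}(e^{2\sigma t}-1).
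\]
Because $\sigma/\alpha_0\le e^{\ell}$, the right side exceeds $z_*$ for $t\ge t_*:=C\ell/S$. So for $t\ge t_*$, the event $\zeta'>t$ forces $\iota$ to vanish somewhere in at least $\mu t/4$ of the first $\lceil\mu t\rceil$ slots. This happens independently in different slots, with probability at most $2e^{-\epsilon_0^2\mu/(2S)}$ each. For $C_*$ large it follows that
\[
\bP(\zeta'>t)\le2^{\mu t+1}\big(2e^{-\epsilon_0^2\mu/(2S)}\big)^{\mu t/4}\le e^{-2c_*\mu^2t/S}\qquad(t\ge t_*).
\]
For $\kappa=c_*\mu^2/S$ we obtain $\E e^{\kappa\zeta'}\le e^{\kappa t_*}+1$, and hence \eqref{mom}. Smaller values of $\kappa$ follow by Jensen's inequality.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{lower}}]
Constants may now depend on $N$ and $\theta_0$.

\textbf{Step 1.} We treat the first two terms of $\Xi$. Lemma \ref{cut} applies to $u=\exp((\alpha-\beta^2/2)t+\beta W(t))$, with $m_1=e^{(2\alpha+\beta^2)T}$ and $m_2=\gamma m_1$. Since $\gamma\le\pi/4$, it gives $\ln K\ge\theta TS+cq$.

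For an integer $k\ge1$ put
\[
\phi_k(x)=\Big(\sin\frac{\pi x_1}{2R}\,\sin\frac{\pi x_2}{2R}\Big)^k,\qquad\nu=\frac{\pi^2k^2}{2R^2}.
\]
This is a trigonometric polynomial whose squared frequencies are at most $\nu$ and whose coefficients have moduli summing to $1$. Thus $|e^{-s\Delta}\phi_k|\le e^{\nu s}$ for $s\ge0$. The mean of $\phi_k^2$ on each cube is $\big(4^{-k}\binom{2k}k\big)^2\ge1/(4k)$. On $B_r(0)$ one of $|x_1|,|x_2|$ is at most $r/\sqrt2$. So, for some $c_1=c_1(N)\in(0,1]$,
\[
|\phi_k|\le\sin^k\frac{\pi r}{2\sqrt2R}\le e^{-c_1qk}\quad\text{on }\omega .
\]
Lemma \ref{cut} for $u=e^{-\nu T}e^{(t-T)\Delta}\phi_k$ gives $\ln K\ge2(1-\theta)c_1qk-\ln(4k)-2\theta\nu T$. If $qR^2/(\theta T)$ is large, choose $k$ close to a small multiple of it to get $\ln K\ge c\rho^2/(\theta T)$. Otherwise $\rho^2/(\theta T)\le Cq$. In both cases
\[
\ln K\ge c\,\Xi',\qquad\Xi':=\frac{\rho^2}{\theta T}+\theta TS+q .
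\]

\textbf{Step 2.} We choose parameters for the third term $P=(\rho^4M^2/\theta)^{1/3}$. Let $\varepsilon=\varepsilon(N,\theta_0)$ be small; the constants $C$ below do not depend on it. By Step 1 we may assume $P\ge\varepsilon^{-7}\Xi'$. Set
\[
k=\Big\lceil\frac{\varepsilon^3P}q\Big\rceil,\qquad L=\frac{\varepsilon^4P}\theta,\qquad\lambda=\frac{\varepsilon^2P^2}{\rho^2},\qquad\mu_0=\frac LT,\qquad G=\frac L{\varepsilon^2}.
\]
Direct substitution gives $k\ge\varepsilon^{-4}$ and
\begin{equation}\label{par}
L=\frac{\ell\lambda^2}{S^2}\ge1,\qquad qk\le\frac{2L}\varepsilon,\qquad S\le\varepsilon^3\mu_0,\qquad\mu_0\le\varepsilon^9\lambda,\qquad\nu\le20\varepsilon^4\lambda .
\end{equation}
Let $\mu_j=\mu_0+j\sigma$, and let $n$ be the first index with $\mu_n\ge\lambda$. Then $\mu_n\le2\lambda$ and $n\le C\lambda/S$, so $\ln n+\ln(\mu_n/(c_2\alpha))\le CL$. Define
\[
s=\frac{c_1qk+\ln(\mu_n/(c_2\alpha))}{\mu_n-\nu},\qquad\delta=\frac{c_2\alpha}{\mu_n}e^{-\nu s},\qquad T_1=T-s .
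\]
Then $e^{-\mu_ns}=\delta e^{-c_1qk}$. By \eqref{par}, $1/\mu_n\le s\le CL/(\varepsilon\lambda)$ and $\delta\ge e^{-CL}$. Finally put
\[
t_j=T_1-\frac{C_5(n-j)\ell}S-\frac{GS}{c_*\mu_j^2}\qquad(0\le j<n).
\]
By \eqref{par}, $T-t_0\le CL/(\varepsilon\lambda)+CGS/\mu_0^2\le C\varepsilon T$. So $t_0\ge0$.

\textbf{Step 3.} We raise the eigenvalue from $\mu_0$ to $\mu_n$. Start with $u(0)=\cos(\sqrt{\mu_0}\,x_1)$. For $j=0,\dots,n-1$, pass from $\mu_j$ to $\mu_{j+1}$ by Lemma \ref{step}. The field of that lemma is multiplied by the current amplitude, adjusted to the current phase and direction, and driven by the restarted Brownian motion. The $j$th passage starts at $t_j$ or at the end of the previous passage, whichever is later. At other times the wave evolves freely.

If $\zeta_j$ is the duration of the $j$th passage, the last one ends at $\max_j(t_j+\zeta_j+\dots+\zeta_{n-1})$. Let $\Omega_1\in\mathcal F_{T_1}$ be the event that this time is at most $T_1$. By the strong Markov property, \eqref{mom} holds for each $\zeta_i$ conditionally on the past. Chebyshev's inequality, with $\kappa=c_*\mu_j^2/S$ for the $j$th sum, gives
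\[
\bP(\Omega\setminus\Omega_1)\le ne^{-G}\le e^{CL-L/\varepsilon^2}\le\tfrac12 .
\]
On $\Omega_1$, $u(T_1)$ is a wave of eigenvalue $\mu_n$ and amplitude $X\le1$. The $j$th passage raises the decay rate by $\sigma$ and does not start before $t_j$. Since $\sigma\sum_j\mu_j^{-2}\le2/\mu_0$,
\[
\ln\frac1X\le\mu_0T+\sigma\sum_{j<n}(T_1-t_j)\le L+Cn^2\ell+\frac{CGS}{\mu_0}\le CL .
\]

\textbf{Step 4.} We make the solution small on $\omega$. Outside $\Omega_1$, let $f=g=0$ after $T_1$, so that $|u(T)|\le2$. On $\Omega_1$, use Lemma \ref{switch} at time $T_1$ to add the solution of the heat equation with datum $X\delta e^{-s\Delta}\phi_k$, and then let $u$ evolve freely. The result is
\[
u(T)=X\delta\big(\phi_k+e^{-c_1qk}U\big)\quad\text{on }\Omega_1,
\]
where $U$ is a wave of amplitude $1$. Put $m=\delta^2\E[X^2\mathbf 1_{\Omega_1}]\ge e^{-CL}$. As $k$ is large, the mean of $\E|u(T)|^2$ on each cube is at least $m/(16k)$. On $\omega$,
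\[
\E|u(T)|^2\le4me^{-2c_1qk}+4ne^{-G}\le8me^{-2c_1qk},
\]
because $G=L/\varepsilon^2$ and $qk\le2L/\varepsilon$. By Lemma \ref{cut} and $\theta L\le\varepsilon qk$,
\[
\ln K\ge2(1-\theta_0)c_1qk-C\theta L-\ln(128k)\ge(1-\theta_0)c_1qk\ge(1-\theta_0)c_1\varepsilon^3P
\]
for small $\varepsilon$. Together with Step 1, this proves the theorem.
\end{proof}

\section{Proof of Corollary \ref{obs}}

We use the telescoping argument of \cite{PW}. Let $\kappa=\sqrt{3/2}$. By \cite[Proposition 2.1]{PW}, there are $d>0$ and a decreasing sequence $(t_m)_{m\ge0}$ in $(0,T]$ such that
\[
t_m-t_{m+1}=d\kappa^{-m}\le3|E_m|,\qquad E_m=E\cap(t_{m+1},t_m).
\]
For $E=(0,T)$, take $t_m=T\kappa^{-m}$.

Write $h_\omega(t)=\E\int_\omega|\varphi(t)|^2\dd x$ and $\Xi_0=TS+(\rho^4M^2)^{1/3}\ge1$. For $t\in E_m$, apply \eqref{energy} on $[t,t_m]$ and Theorem \ref{upper} with $\theta=1/2$ on $[t_{m+2},t]$. By Young's inequality, for all $\epsilon>0$,
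\[
h(t_m)\le\epsilon h(t_{m+2})+\epsilon^{-1}e^{C(\Xi_0+\rho^2\kappa^m/d)}h_\omega(t).
\]
Average over $E_m$, take $\epsilon=e^{-D\kappa^m}$ with $D=3+C\rho^2/d$, and multiply by $\epsilon^2$. Since $3\kappa^m=2\kappa^{m+2}$,
\[
e^{-2D\kappa^m}h(t_m)-e^{-2D\kappa^{m+2}}h(t_{m+2})\le\frac{e^{C\Xi_0}}d\int_{E_m}h_\omega\dd t .
\]
Sum over even $m$, and use that $h$ is bounded and $h(T)\le e^{2ST}h(t_0)$. \qed

\section{Further comments}

Theorem \ref{lower} concerns the one-time inequality, with the coefficients measured in the supremum norm. The coefficients in the examples oscillate rapidly in space, so they do not determine the best dependence on $\|b\|_{W^{1,\infty}}$. The construction needs two space directions, and we do not claim that the third term of \eqref{Xi} is optimal for $N=1$. The examples are small on $\omega$ only near the final time, so we make no optimality claim for Corollary \ref{obs}.

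\section{Appendix}

\noindent\textbf{Proof of Lemma \ref{basic}.}
The first inequality in \eqref{I1} follows from $|y-x'|^2\le2|y-x|^2+2|x-x'|^2$, and the second from $V\le I$. For a positive Gaussian weight $\Phi(y,t)$, It\^o's formula gives
\[
\frac{\mathrm d}{\mathrm dt}\E\int\varphi^2\Phi=\E\int\Big[\varphi^2\big(\partial_t\Phi+(2a+b^2)\Phi\big)-2\Phi|\nabla\varphi|^2-2\varphi\nabla\varphi\cdot\nabla\Phi\Big].
\]
Hence $e^{-2St}\E\int\varphi^2\Phi$ is nonincreasing if $\partial_t\Phi+|\nabla\Phi|^2/(2\Phi)=0$ (complete the square) or if $\partial_t\Phi+\Delta\Phi=0$ (integrate by parts).

The first equation holds for $\Phi=\exp\big(-|y-x|^2/(16s-2(t-t'))\big)$ with $t'=T+\delta-4s$. On $[t',T]$, which contains $[T-s,T]$, this weight is at least $e^{-|y-x|^2/(4s)}$. This proves \eqref{I2}. The second equation holds for the backward heat kernel with pole $(x,T+\delta)$, and gives $\delta^{-N/2}V(x,\delta)\le e^{2Ss}s^{-N/2}J_\delta(x,s)$. Letting $\delta\to0$ at a Lebesgue point of $w$ proves \eqref{I3}. \qed

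\medskip
\noindent\textbf{Proof of Lemma \ref{switch}.}
After scaling and a rigid motion, we may assume $\mu=1$, $\alpha\le1$ and $U=e^{-t}\cos x_1$. Choose $\chi(t)$ with $|\chi^{(i)}|\le C^{i+1}(i!)^{3/2}$ that is constant on $[0,\frac13]$ and on $[\frac23,1]$, with the values $0$ and $1$ in the required order. For an odd multiple $z$ of $\pi$ and $t\ge\frac14$, put
\[
y_z=\sum_{k\ge0}\sum_{j=0}^1\frac{(x_1-z)^{2k+j}}{(2k+j)!}\big[(\partial_t-\partial_2^2)^k(\chi\partial_1^jv)\big](z,x_2,t).
\]
The bracket equals $\sum_i\binom ki\chi^{(k-i)}\partial_1^{2i+j}v$. For $t\ge\frac14$ we have $|\partial_1^{2i+j}v|\le C^{i+1}i!\,\|v_0\|_\infty$, so the bracket is at most $C^{k+1}(k!)^{3/2}\|v_0\|_\infty$. Similar bounds hold for its derivatives. As $(2k)!\ge(k!)^2$, the series converges with all derivatives.

Termwise differentiation shows that $y_z$ solves the heat equation. Where $\chi$ is locally constant, the series is the Taylor series of $\chi v$ in $x_1$, so $y_z=\chi v$. Moreover $|y_z|+|\partial_1y_z|\le C\|v_0\|_\infty$ for $|x_1-z|\le2\pi$.

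Take a smooth partition of unity $\sum_z\vartheta(x_1-z)=1$, with $\vartheta=1$ on $[-\frac{2\pi}3,\frac{2\pi}3]$ and $\vartheta=0$ outside $[-\frac{4\pi}3,\frac{4\pi}3]$. Set $y=\sum_z\vartheta(x_1-z)y_z$ for $t\ge\frac14$, and $y=\chi v$ for $t\le\frac14$. Then $|y|+|(\partial_t-\Delta)y|\le Cc_2\alpha$. The function $(\partial_t-\Delta)y$ is supported in $\{\cos x_1\ge\frac12\}$, where $U\ge1/(2e)$. If $Cc_2\le1/(4e)$, the field $u=U+y$ therefore satisfies $|(\partial_t-\Delta)u|\le\alpha|u|$ and $|u|\le2$. Measurability is clear from the formula. \qed

\end{document}
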